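# Dynamic Wakeup under Costly but Detectable Collisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In dynamic wakeup, an adversary activates at most $n$ packets on a slotted channel, with $n$ unknown, and one packet must transmit alone. Biswas and Young charge $\mathcal C$ for each collision. Without collision detection, their bounds become nearly linear in $n$ once $n$ is large relative to $\mathcal C$. We determine how far collision detection can improve this regime.

Suppose that active packets detect collisions exactly, and fix an integer $W\ge2$. Every algorithm that serves a lone packet within $W$ expected slots can be forced into $\ln\ln n/\ln W-O(1)$ expected collisions, whatever its latency on other inputs. This bound is one end of a latency–collision tradeoff, which we match to within a factor $1+\varepsilon$ as $n\to\infty$. For fixed $\mathcal C\ge3$, the best leading term for the maximum of latency and collision cost is, to the same accuracy, $\ln\ln n/\eta(1/\mathcal C)$, where $\eta$ is the binary entropy.

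These collisions are caused by late arrivals. Among algorithms with polynomial expected latency, the optimal expected number of collisions on $b$ batches is $\Theta(\alpha(n)+\min\{b,\log\log n\})$, where $\alpha$ is the inverse Ackermann function. If listeners instead miss collisions independently with any fixed positive probability, then $\Omega(n/\log n)$ collisions are necessary.

## 1 Introduction

The wakeup problem asks the active devices on a shared channel to produce one slot in which exactly one of them sends. Its classical measure is the **latency**, the number of slots this takes. Biswas and Young [6] add a second measure by charging $\mathcal C$ for every slot that contains a **collision**.

Their algorithm, Lowball, tolerates adversarial activation times and uses neither collision detection nor the number of packets $n$. For each fixed $0<\gamma\le1/2$ there is a constant $K\ge 1$ such that, when $\mathcal C\ge K\lg^{1/\gamma}n$, its expected latency is $O(\mathcal C^{1/2+\gamma}\ln\mathcal C)$ and its expected collision cost is $O(\sqrt{\mathcal C})$. In the remaining *small-$\mathcal C$ regime*, both bounds are $n\,\mathrm{polylog}\,n$. For fixed $\mathcal C$, they also prove an $\Omega(n/\log n)$ latency bound for their class of algorithms.

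Collision detection is the natural remedy. It reduces the latency to $O(\log\log n)$ whether or not the packets start together, because early packets can silence later ones with a busy tone. However, a tone sent by several packets is itself a collision and must now be paid for. This leads to our question: *When collisions can be detected, how many of them remain unavoidable?*

**Why Late Arrivals Matter.** When $\mathcal C$ is large, one would like to spend many empty slots to save a collision. We show that packets activated together can save almost all collisions in this way. Late arrivals prevent the trade. A newcomer cannot distinguish a long silence from an unused channel, so it must eventually send.

### 1.1 Model and Notation

We use the model of [6] with one change, the addition of collision detection.

**Communication.** Packets are anonymous and have private randomness. They know $\mathcal C$ but not $n$. A slot is *empty*, a *success*, or a *collision* according as zero, one, or several packets send. The first success ends the execution.

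**Collision Detection.** Except in Proposition 5, every active packet learns the outcome of every slot. A packet's clock and memory start at its activation, so it knows nothing about earlier slots. As in [14], a collision does not wake an inactive device.

**Adversarial Activations.** An adversary activates between $1$ and $n$ packets. Packets activated in the same slot form a **batch**. In the upper bounds, the adversary may use all actions and outcomes in earlier slots. In the lower bounds, it fixes its schedule in advance.

**Metrics.** Latency is counted from the first activation through the success. For a given algorithm, $\mathcal L(n)$ is the worst-case expected latency and $\mathcal X(n)$ is the worst-case expected number of collisions. We write $\mathcal X(n,b)$ when at most $b$ batches are allowed. The objective of [6] is
$$\mathcal M(n,\mathcal C)=\max\{\mathcal L(n),\ \mathcal C\,\mathcal X(n)\}.$$
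We call $\mathcal L(1)$ the **solo latency**.

**Notation.** We write $\lg$ for the base-2 logarithm and $\eta(p)=-p\ln p-(1-p)\ln(1-p)$. Asymptotic bounds assume $n\ge16$.

For an integer $W\ge2$ and $0<z\le1$, put $Z=z+z^2+\dots+z^W$. Call $z$ **admissible** if $Z\ge1$, which implies $z>1/2$. Let $\mu$ and $H$ be the mean and entropy of the distribution $q_i=z^i/Z$ on $[W]=\{1,\dots,W\}$. Then
$$H=\mu\ln(1/z)+\ln Z>0. \tag{1}$$

On the positive integers, define $A_0(x)=2x$ and $A_{i+1}(x)=A_i^{(x)}(x)$, where the superscript denotes iteration. The inverse Ackermann function is $\alpha(n)=\min\{i:A_i(2)>n\}$.

### 1.2 Our Results

**Upper Bound.** Our main algorithm, Keepalive, achieves the following tradeoff.

**Theorem 1.** *Fix $W\ge2$, an admissible $z$, and $\varepsilon>0$. With collision detection, there is an algorithm with solo latency $W$ such that*
$$\mathcal L(n)\le(1+\varepsilon)\frac{\mu}{H}\ln\ln n+O(1),\qquad \mathcal X(n)\le(1+\varepsilon)\frac1H\ln\ln n+O(1).$$
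*The additive constants depend on $W$, $z$ and $\varepsilon$.*

**Lower Bound.** Our lower bound covers arbitrary randomized algorithms.

**Theorem 2.** *There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, let $2\le W\le n^{1/8}$, and let $z$ be admissible. Every algorithm with collision detection and solo latency at most $W$ satisfies*
$$\ln(1/z)\,\mathcal L(n)+(\ln Z)\,\mathcal X(n)\ \ge\ \ln\ln n-\ln(Z/z)-c,$$
*where $0\cdot\infty=0$. This remains true if the packets know $n$ and share a global clock, provided the solo bound holds for every activation slot.*

By (1), Theorem 1 matches the leading term of each of these inequalities to within $1+\varepsilon$. The choice $z=1$ removes latency altogether:
$$\mathcal X(n)\ge\frac{\ln\ln n-c}{\ln W}-1.$$
Thus every algorithm that does not know $n$ and has finite solo latency incurs $\Omega(\log\log n)$ collisions.

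The choice $Z=1$ removes collisions instead. For $W=2$, it shows that the best leading term for latency is $\log_\varphi\ln n\approx1.44\lg\lg n$, where $\varphi$ is the golden ratio.

**Collision Cost.** For the objective of [6], we obtain the following.

**Theorem 3.** *Assume collision detection and $\mathcal C\ge3$.*

1. *For $n\ge n_0$, every algorithm has $\mathcal M(n,\mathcal C)\ge(\ln\ln n-\ln\mathcal C-c)/\eta(1/\mathcal C)$.*
2. *For fixed $\mathcal C$ and $\varepsilon>0$, some algorithm has $\mathcal M(n,\mathcal C)\le(1+\varepsilon)\ln\ln n/\eta(1/\mathcal C)+O(1)$.*
3. *Fix $0<\gamma<1/2$. As in [6], let $\mathcal C$ exceed a sufficiently large constant and be polynomially bounded in $n$. One algorithm retains both bounds of Lowball when $\mathcal C\ge K\lg^{1/\gamma}n$, and in both regimes has $\mathcal M(n,\mathcal C)=O(\mathcal C+\mathcal C\ln\ln n/\ln\mathcal C)$. The constants are independent of $n$ and $\mathcal C$.*

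Since $\eta(1/\mathcal C)=\Theta(\ln\mathcal C/\mathcal C)$, the last bound is optimal up to a constant factor whenever $\ln n\ge\mathcal C^2$.

**Few Batches.** The next theorem shows how the number of collisions grows as the input becomes more dynamic.

**Theorem 4.** *Assume collision detection. One algorithm, knowing neither $n$ nor $b$, has $\mathcal L(n)=O(\log n)$ and*
$$\mathcal X(n,b)=O\big(\alpha(n)+\min\{b,\log\log n\}\big).$$
*Conversely, suppose an algorithm that does not know $n$ has $\mathcal L(n)\le A_p(n)$ for some fixed $p\ge1$ and all $n\ge2$. This includes every polynomial latency bound. Then, for all sufficiently large $n$ and all $b\ge1$,*
$$\mathcal X(n,b)=\Omega\big(\alpha(n)+\min\{b,\log\log n\}\big),$$
*with constants depending on the algorithm.*

Finally, the upper bounds depend on detection being reliable.

**Proposition 5.** *Suppose that each listener independently perceives each collision as an empty slot with a fixed probability $\delta>0$. Every algorithm that does not know $n$ and has finite solo latency has $\mathcal X(n)=\Omega(n/\log n)$, with constants depending on $\delta$ and the algorithm.*

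## 2 Related Work

For static wakeup with collision detection, Willard [18] established the $\lg\lg n+O(1)$ latency bound for fair algorithms. Nakano and Olariu [13] obtain the same leading term with no bound on $n$. Newport [14] proves $\Omega(\log\log n)$ for all algorithms. He enumerates the possible feedback histories and uses the fact, going back to Alon et al. [1], that a fixed set of senders rarely isolates a packet when the population has a random order of magnitude. Theorem 2 uses both ideas. Our addition is an arrival process that restricts which histories can occur, together with a weighted count of those histories. The earlier bounds concern slots and do not force a growing number of collisions.

Without collision detection, Jurdziński and Stachowiak [12] show that dynamic wakeup with unknown $n$ and constant error probability takes $\Theta(n/\log n)$ slots. De Marco et al. [9] give a linear bound with high probability. Proposition 5 is a short adaptation of the construction in [12], in the form used in [6]. Cai et al. [7] study the value of a global clock when every packet must succeed.

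The closest work is [6], whose $\Omega(\sqrt{\mathcal C})$ lower bound uses two packets and does not grow with $n$. Collision costs are also studied for static wakeup without detection [5] and for static contention resolution with detection [4]. Limiting the number of positive answers in group testing [8] is a related objective.

Busy tones go back to Tobagi and Kleinrock [17] and are used to handle late arrivals in [2,11]. We also borrow several ideas from coding and search:

- the correspondence between unbounded search and prefix codes [3];
- self-delimiting representations of integers [10];
- Shannon's analysis of symbols with unequal durations [16];
- scanning from the safe side, as in the egg-dropping puzzle.

Ackermann's function appears in unbounded search in [15], where the goal is to minimize the total number of comparisons.

## 3 Algorithm Specification

All our algorithms select a synchronized **group** of at least two packets, which then estimates its own size. In a **tone**, every member sends. In **test $r$**, every member sends independently with probability $2^{-r}$.

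A **code** assigns a word $\phi(r)$ over the positive integers to each **scale** $r\in\{0,1,2,\dots\}$. Whenever $r<r'$, the two words must differ in some position common to both, and $\phi(r')$ must have the smaller letter at the first such position. In particular, no codeword is a prefix of another.

**Search($\phi$).** This subroutine has two phases.

*Locating phase.* The group maintains a word $v$, initially empty, and an interval of candidate scales, initially all scales. Until $v$ is a codeword, it performs rounds. In slot $i=1,2,\dots$ of a round, let $I$ be the set of candidates whose codewords begin with $vi$.

1. If $I$ is empty, nobody sends.
2. If $I$ contains every candidate, the group sends a tone.
3. Otherwise, $I$ is the upper part of the candidate interval, and the group performs test $\min I$.

If the slot is empty, the scales in $I$ are discarded and the round continues. If it is a collision, the candidates become $I$, the word becomes $vi$, and the round ends. The phase outputs the scale $\hat s$ with $\phi(\hat s)=v$.

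*Finishing phase.* In stage $j=1,2,\dots$, for each scale $r$ with $|r-\hat s|\le j$, the group uses three slots: a tone, test $r$ with fresh coins, and another tone.

**Keepalive($W,m,\phi$).** A new packet begins with a **probation** of $m$ periods. In each period it listens for $W-1$ slots and then sends. If it hears a collision while listening, it **retires** and never sends again. A packet that completes probation runs Search($\phi$).

**Doorbell.** This algorithm is used for Theorem 4. A new packet listens, sends, and listens in its first three slots, retiring as soon as it hears a collision while listening. Otherwise it joins the group.

The group simulates two independent copies of Search. The *slow copy* uses the code of Lemma 4 below, and the *fast copy* uses the code of Lemma 2 with $B=2$.

The group repeatedly plays the next slot of the slow copy, which we call a **probe**. An empty probe is recorded as empty. A probe that collides is followed by five slots:
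$$\text{tone},\quad\text{replay},\quad\text{tone},\quad\text{tone},\quad\text{next slot of the fast copy}.$$
In the replay, exactly the members that sent in the probe send again. The slow copy records the outcome of the replay.

### 3.1 Context and Overview

**A Baseline via Busy Tones.** Alternating tones with the slots of Willard's search keeps newcomers out. It uses $\Theta(\log\log n)$ collisions, and each one yields only a constant amount of information about the group size.

**Design Choices.** Define a **gap** as the number of slots after one collision up to and including the next, with the first gap counted from the start. During the locating phase, the gaps spell out $\phi(\hat s)$. Thus the length of the codeword is the number of collisions, and its letter sum is the number of slots.

Keepalive uses letters at most $W$, so the collisions of the search also serve as the busy tone. A single gap of length $W$ looks to a newcomer like the start of an execution. For this reason probation lasts $m$ periods, and the code avoids $m$ consecutive letters $W$.

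Doorbell permits long silences and pays for an intrusion only when one occurs. Each intrusion also advances the fast copy, which limits the total payment.

**Why the Tradeoff Is Tight.** A heavy stream of newcomers prevents any gap longer than $W$. The group must nevertheless distinguish about $\lg n$ scales. With $j$ collisions there are only about $W^j$ histories, so $j$ must be about $\ln\ln n/\ln W$.

## 4 Upper-Bound Analysis

### 4.1 Preliminaries and Helper Lemmas

**Lemma 1.** *Let $k\ge2$ packets run Search($\phi$) in isolation, and put $s=\lfloor\lg k\rfloor$. Let $F$ satisfy $0\le F(r+1)-F(r)\le\rho$ for all $r$. If every $\phi(r)$ has length at most $F(r)$, the expected number of collisions is at most $F(s)+4\rho+O(1)$. If every $\phi(r)$ has letter sum at most $F(r)$, the same bound holds for the expected number of slots.*

*Proof.* For the analysis, let the locating phase treat a success as a collision and continue. This can only increase both counts.

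Every round ends, at the latest in the slot given by the next letter of the least candidate. Test $r$ is performed only when $r-1$ and $r$ are both candidates, and it discards one of them. Hence it is performed at most once, and we may sample the coins for all tests in advance. Test $r$ is nonempty with probability at most $k2^{-r}$, and empty with probability at most $\exp(-k2^{-r})$.

If the phase never ended, every scale would eventually be discarded. The least candidate changes only after a nonempty test, so infinitely many tests would be nonempty. By the Borel–Cantelli lemma, this has probability zero.

An output $\hat s=r$ requires test $r+1$ to be empty and, if $r\ge1$, test $r$ to be nonempty. Since $2^s\le k<2^{s+1}$, for $d\ge1$ we obtain
$$\Pr(\hat s=s+d)\le2^{1-d},\qquad \Pr(\hat s=s-d)\le\exp(-2^{d-1})\le2^{1-d}. \tag{2}$$
The number of nonempty slots in the phase is the length of $\phi(\hat s)$, and the total number of slots is its letter sum. By (2),
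$$\mathbb E[F(\hat s)]\le F(s)+\rho\sum_{d\ge1}d\,2^{1-d}=F(s)+4\rho.$$

Every finishing stage $j>|\hat s-s|$ includes test $s+1$. This test succeeds with probability at least $\frac12(1-1/k)^{k-1}\ge1/(2e)$. The number $J$ of stages is therefore dominated by $|\hat s-s|$ plus a geometric variable of mean $2e$. The phase uses $O(J^2)$ slots, which is $O(1)$ in expectation by (2). ∎

**Lemma 2.** *For every integer $B\ge2$, there is a code over $[B]$ in which, for every $\delta>0$, the word for $r$ has length at most $(1+\delta)\log_B(r+1)+3+3/\delta$.*

*Proof.* Put $y=\log_B(r+1)$ and $d=\lceil\sqrt y\,\rceil$. Write $d$ ones and then a two. Follow these by the $d^2$ base-$B$ digits of $r$, most significant first, representing digit $a$ by the letter $B-a$.

A larger $d$ gives a smaller letter at the first difference. For equal $d$, so does a larger $r$. The length is $d^2+d+1\le y+3\sqrt y+3$, and $3\sqrt y\le\delta y+3/\delta$. ∎

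**Lemma 3.** *Fix $W\ge2$, an admissible $z$, and $\varepsilon>0$. There are $m\ge2$ and a code over $[W]$ whose words begin with $1$ and contain no $m$ consecutive letters $W$. The word for $r$ has length at most $(1+\varepsilon)\ln(r+1)/H+O(1)$ and letter sum at most $(1+\varepsilon)\mu\ln(r+1)/H+O(1)$.*

*Proof.* Choose $0<\delta<1$ with $(1+\delta)^2/(1-\delta)\le1+\varepsilon$. Draw $m-1$ letters independently from $q$. For large $m$, their sum $\sigma$ lies in the range $(1\pm\delta/2)\mu(m-1)$ with probability at least $1/2$. By (1), each word in this range has probability
$$z^\sigma Z^{-(m-1)}\le\exp\big(-(1-\delta/2)H(m-1)\big).$$
For large $m$, the number $B$ of such words is therefore at least $e^{(1-\delta)Hm}\ge2$.

Prepend a $1$ to each word. This gives $B$ blocks of length $m$, each with letter sum at most $(1+\delta)\mu m$. In the code of Lemma 2, replace letter $a$ by the $a$-th block in lexicographic order. The result is a code, and the word for $r$ has at most
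$$\frac{(1+\delta)\ln(r+1)}{(1-\delta)Hm}+O(1)$$
blocks. Both bounds follow. Every $m$ consecutive letters include the initial $1$ of some block. ∎

**Lemma 4.** *There is a code in which the word for $r$ has length at most $2\alpha(r+4)+3$ and letter sum $O(r+1)$.*

*Proof.* For $x\le t<A_i(x)$, define a word $w(i,x,t)$ recursively. If $i=0$, it is the single letter $2x-t$. Otherwise, let $j\in\{0,\dots,x-1\}$ satisfy
$$A_{i-1}^{(j)}(x)\le t<A_{i-1}^{(j+1)}(x).$$
The word is then the letter $x-j$ followed by $w(i-1,A_{i-1}^{(j)}(x),t)$. By induction, it has $i+1$ letters, all in $[t]$, and it strictly decreases lexicographically as $t$ increases.

Given $r$, put $t=\lfloor\lg(r+4)\rfloor\ge2$ and $i=\alpha(t)$. Its codeword consists of $i$ ones, a two, the word $w(i,2,t)$, and the letter $2^{t+1}-(r+4)$. Comparing first $i$, then $t$, and then $r$ shows that this is a code. The length is $2i+3$. Since $i\le t$, the letter sum is at most $t(2t+2)+2^t=O(r+1)$. ∎

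### 4.2 Analysis of Keepalive

**Lemma 5.** *Run Keepalive with $m$ and $\phi$ from Lemma 3. If the first batch is a single packet, it succeeds in slot $W$. Otherwise, every slot has the outcome it would have if only the first batch were activated.*

*Proof.* No packet sends before its $W$-th slot, which gives the first claim.

Suppose the first batch has at least two packets, and run it in isolation. Regard its probation transmissions as tones. Until the success, its gap sequence consists of $m$ gaps equal to $W$, then the letters of a codeword, and then blocks $(1,1,1)$ or $(1,2)$. Consequently:

- (a) any slot that follows $W-1$ consecutive empty slots is a tone;
- (b) the only $m$ consecutive gaps equal to $W$ are the first $m$.

Now add the later packets and induct on the slots, assuming that all outcomes so far agree. To complete probation, a later packet must observe $m$ repetitions of "$W-1$ empty slots and a collision", starting after slot 1. By (a), the slot before this pattern is a collision. The pattern therefore consists of $m$ full gaps, none of which is the first, contradicting (b).

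So every later packet is on probation or retired. It sends only after $W-1$ empty slots, and by (a) such a slot is a collision anyway. ∎

*Proof of Theorem 1.* By Lemma 5, the solo latency is $W$ and it suffices to consider the first batch. Probation uses $mW$ slots and $m$ collisions. Apply Lemma 1 with each of the two bounds in Lemma 3. Both are nondecreasing with bounded increments, and $\ln(s+1)\le\ln\ln n+O(1)$. ∎

### 4.3 Collision Cost Analysis

*Proof of Theorem 3, part 2.* Take $z=1-1/\mathcal C$. This is admissible for every $W\ge2$ because $z\ge2/3$. As $W\to\infty$, we have $\mu\to\mathcal C$ and $Z\to\mathcal C-1$. Moreover,
$$\ln(1/z)+\frac{\ln(\mathcal C-1)}{\mathcal C}=\eta(1/\mathcal C). \tag{3}$$
By (1), both $\mu/H$ and $\mathcal C/H$ tend to $1/\eta(1/\mathcal C)$. Apply Theorem 1 with a large $W$ and a smaller $\varepsilon$. ∎

*Proof of Theorem 3, part 3.* We use two facts about Lowball from [6].

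- By its specification, a packet sends with probability $1$ in its slot $g+1$, where $g=O(\mathcal C^{1/2+\gamma}\ln\mathcal C)$.
- By Theorem 1 there, its expected number of collisions is $O(1/\sqrt{\mathcal C})$ when $\mathcal C\ge K\lg^{1/\gamma}n$.

Put $B=\lceil\sqrt{\mathcal C}\,\rceil$. A new packet listens for $B$ slots and retires if it hears a collision. Otherwise it runs Lowball until the next collision, and then runs Search with the code of Lemma 2 over $[B]$.

The first nonempty slot occurs by slot $B+g+1$. If it is a collision, the packets then running Lowball form a group of size at least two. The other active packets retire. All subsequent gaps are at most $B$, so every later packet also retires before sending.

Apply Lemmas 1 and 2 with $\delta=1$. Conditioned on that collision, the expected number of further collisions is $O(1+\ln\ln n/\ln\mathcal C)$, and the expected number of further slots is at most $B$ times this bound. Since $\gamma<1/2$ gives $g=O(\mathcal C)$, the bound on $\mathcal M$ follows.

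Now suppose $\mathcal C\ge K\lg^{1/\gamma}n$, so that $\ln\ln n=O(\ln\mathcal C)$. Through its first nonempty slot, the execution is an execution of Lowball with activations postponed by $B$. That slot is therefore a collision with probability $O(1/\sqrt{\mathcal C})$. The expected collision cost is $O(\sqrt{\mathcal C})$, and the expected latency is $O(B+g)$. ∎

### 4.4 Analysis of Doorbell

*Proof of the upper bound in Theorem 4.* A first batch of one packet succeeds in slot 2. Otherwise, the first three slots are empty, collision, empty, and the first batch becomes the group.

After this, every collision is adjacent to another collision, by the form of the five added slots. No later packet observes "empty, collision, empty", so none joins the group. A later batch sends in at most one slot, directly after an empty slot. It therefore never sends in a replay or in a slot of the fast copy, since each of these follows a tone.

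It follows that both copies evolve as they would in isolation, and the execution ends no later than the success of either copy. Let $Q$ be the number of probes that collide. There are at most $1+6Q$ collisions.

Each such probe is a nonempty slot of the slow copy or contains a later batch. Lemmas 1 and 4 give $\mathbb E[Q]\le b+O(\alpha(n))$. Each such probe, except possibly the last, also advances the fast copy by one slot. Lemmas 1 and 2 give $\mathbb E[Q]=O(\log\log n)$.

Finally, each slot of the slow copy takes at most six real slots. By Lemmas 1 and 4, the expected latency is $O(\log n)$. ∎

## 5 Lower Bound

**Algorithm class.** A packet draws all its randomness as a **seed** at activation. Each decision is then a function of the seed and the outcomes observed so far. In Section 5.1, it may also depend on the activation slot.

A **history** is a binary word, with $0$ for an empty slot and $1$ for a collision. It is **$W$-limited** if it has no $W$ consecutive zeros.

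### 5.1 Tradeoff: Latency and Collisions

Fix $W\ge2$ and an admissible $z$. A history with $t$ slots and $j$ collisions has **weight** $t\ln(1/z)+j\ln Z$. The block $0^{i-1}1$, for $i\in[W]$, has weight
$$\ln(1/q_i)\ge\ln(Z/z)\ge\ln(3/2)>1/3. \tag{4}$$

**Lemma 6.** *At most $5(Z/z)e^x$ histories are $W$-limited and have weight at most $x$.*

*Proof.* Call a history *complete* if it is a concatenation, possibly empty, of the blocks above. Generate an infinite sequence of independent blocks according to $q$. A complete history of weight $y$ is a prefix of this sequence with probability $e^{-y}$.

By (4), the sequence has at most three complete prefixes with weight in $(y-1,y]$. Taking expectations shows that at most $3e^y$ complete histories have weight in this range. Summing over $y=x,x-1,\dots$ gives at most $5e^x$ complete histories of weight at most $x$.

Every $W$-limited history is a complete history followed by $r<W$ zeros. The count is thus at most $\sum_{r=0}^{W-1}5e^xz^r=5(Z/z)e^x$. ∎

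For an execution, let $Y$ be $\ln(1/z)$ times its latency plus $\ln Z$ times its number of collisions. Put $S=\lfloor(\lg n)/4\rfloor$.

**Lemma 7.** *Let $n\ge n_0$, $2\le W\le n^{1/8}$ and $1\le T\le n^{1/4}$, and suppose the solo latency is at most $W$. There is a random schedule, activating at most $n$ packets within slots $1,\dots,T$, such that for every $x<\lfloor T/W\rfloor\ln(Z/z)$,*
$$\Pr(Y\le x)\le\frac{15(Z/z)e^x}{S}+2n^{-1/4}.$$

*Proof.* Choose $s$ uniformly from $\{S+1,\dots,2S\}$ and put $\lambda=2^s$, so that $n^{1/4}\le\lambda\le n^{1/2}$. Assign an independent Poisson($\lambda$) number of packets to each of the slots $1,\dots,T$. If the total is zero or exceeds $n$, activate one packet in slot 1 instead. By Markov's inequality, the total exceeds $n$ with probability at most $n^{-1/4}$.

*Long silences are unlikely.* Call a packet *eager* if, hearing only empty slots, it would send within its first $W$ slots. The latency of a lone packet is at least $1$ and has mean at most $W$. It exceeds $W$ with probability at most $(W-1)/W$, so each packet is eager with probability at least $1/W$. The probability that some slot receives no eager packet is at most $Te^{-\lambda/W}\le n^{-1/4}$.

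Let $G$ be the event that the total is at most $n$ and each of the $T$ slots receives an eager packet. Then $\Pr(G)\ge1-2n^{-1/4}$.

On $G$, the first activation is in slot 1. Also, no $W$ consecutive slots among the first $T$ are empty, since an eager packet activated in the first of them would send. If there is no success by slot $T$, there are at least $\lfloor T/W\rfloor$ collisions, and (4) gives $Y>x$. Hence, on $G$, the event $Y\le x$ requires a success immediately after a $W$-limited history of length less than $T$ and weight at most $x$.

*Each history rarely leads to a success.* Fix such a history $h$, of length $t-1$. Count the assigned packets that would send in slot $t$ if they observed the part of $h$ from their activation onward. Given $s$, this count is Poisson with mean $2^s\nu$, where $\nu$ depends on $h$ but not on $s$. Here we do not condition on $h$ occurring.

A success after $h$ requires this count to equal one. That event has probability at most
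$$\frac1S\sum_{s\in\mathbb Z}2^s\nu\,e^{-2^s\nu}\le\frac3S.$$
Indeed, the terms with $2^s\nu\le1$ sum to at most $2$, and the others sum to at most $\sum_{j\ge0}2^je^{-2^j}<1$. A union bound using Lemma 6 completes the proof. ∎

*Proof of Theorem 2.* Take $T=\lfloor n^{1/4}\rfloor$ and $x_0=\ln\big(Sz/(15Z)\big)$. For large $n$, we have $x_0<\ln S<\lfloor T/W\rfloor\ln(3/2)$. If $x_0>0$, Lemma 7 gives
$$\mathbb E[Y]\ge\int_0^{x_0}\big(1-e^{x-x_0}-2n^{-1/4}\big)\,dx\ge x_0-2.$$
The conclusion $\mathbb E[Y]\ge x_0-2$ is trivial if $x_0\le0$.

The schedule is independent of the seeds, so $\mathbb E[Y]\le\ln(1/z)\mathcal L(n)+(\ln Z)\mathcal X(n)$. Finally, $x_0=\ln\ln n-\ln(Z/z)-O(1)$. ∎

*Proof of Theorem 3, part 1.* We may assume $\mathcal C<\ln n$, since otherwise the claimed bound is negative. As $\eta(1/\mathcal C)\ge1/\mathcal C$, that bound is at most $\ln n\ln\ln n$.

Put $W=\lfloor n^{1/8}\rfloor$. If the solo latency exceeds $W$, the claim holds for large $n$. Otherwise, apply Theorem 2 with $z=1-1/\mathcal C$. We have $1\le Z\le\mathcal C-1$ and $Z/z\le\mathcal C$. Substituting $\mathcal L\le\mathcal M$ and $\mathcal X\le\mathcal M/\mathcal C$, and using (3), gives
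$$\eta(1/\mathcal C)\,\mathcal M(n,\mathcal C)\ge\ln\ln n-\ln\mathcal C-c. \qquad ∎$$

### 5.2 Few Batches

Assume $\mathcal L(x)\le A_p(x)$ for all $x\ge2$, where $p\ge1$. We use three elementary facts:

- $A_i(x)$ is nondecreasing in both arguments;
- $A_{i+1}(x)\ge A_i^{(j)}(x)$ for $j\le x$;
- $A_i(x)\ge x2^x\ge x^2$ for $i\ge1$.

Say that a history $h$ is **forced** on an interval with error $\xi$ if, for every $k$ in the interval, the execution of one batch of size $k$ begins with $h$ with probability at least $1-\xi$.

**Lemma 8.** *Let $i\ge p$ and $x\ge8$. Suppose $h$ is forced on $[x,A_{i+3}(x)]$ with error $\xi\le1/4$. Then some history $h0^j1$ is forced with error $\xi+1/x$ on a subinterval $[x',A_i(x')]$, where $x'\ge2x$.*

*Proof.* Put $T=4A_p(x)$ and $u_0=2xT$. For $0\le j<T$, let $\nu_j$ be the probability that a random seed sends immediately after the history $h0^j$. Put $\theta_j=1/\nu_j$, which may be infinite.

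A batch of size $x$ succeeds by slot $T$ with probability at least $3/4$. With probability at least $1/2$, it therefore produces some $h0^j$ with $j<T$, followed by a nonempty slot. Thus $x\sum_j\nu_j\ge1/2$, and some $\theta_j$ is at most $u_0$.

Define $u_{r+1}=A_{i+1}(u_r)$. At most $T-1$ of the $\theta_j$ exceed $u_0$, so one of the $T$ intervals $(u_r,u_{r+1}]$ with $0\le r<T$ contains none of them. Call it $(u,v]$. Let $j$ be the first index with $\theta_j\le u$. All earlier values then exceed $v$.

Set $x'=u^2\ge2x$. We have
$$v=A_{i+1}(u)\ge A_i^{(3)}(u)\ge A_i(u^2)^2\ge u^2A_i(x').$$
Consider a batch of size $k\in[x',A_i(x')]$. If its execution begins with $h$ but not with $h0^j1$, then one of two events occurs.

- Some seed sends after $h0^{j'}$ for some $j'<j$. This has probability at most $Tk/v\le T/u^2\le1/u$.
- At most one seed sends after $h0^j$. The number of such seeds is binomial with mean $k\nu_j\ge u$, so Chebyshev's inequality bounds this probability by $4/u$.

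The error therefore increases by at most $5/u\le1/x$.

It remains to check containment. We have $u_0=8xA_p(x)\le A_p(x)^2\le A_{p+1}(x)\le A_{i+2}(x)$. Since $T\le u_0$,
$$A_i(x')\le u_T\le A_{i+2}(u_0)\le A_{i+2}^{(2)}(x)\le A_{i+3}(x). \qquad ∎$$

*Proof of the lower bound in Theorem 4.* Let $n$ be large and put $a=\alpha(n)-2\ge1$. Then $A_a(8)\le A_a(A_a(2))=A_{a+1}(2)\le n$.

The empty history is forced on $[8,A_a(8)]$ with error zero. Apply Lemma 8 a total of $\lfloor(a-p)/3\rfloor$ times. The errors sum to at most $1/8+1/16+\dots=1/4$, and each application adds a collision. Hence
$$\mathcal X(n,b)\ge\mathcal X(n,1)\ge\tfrac34\lfloor(a-p)/3\rfloor=\Omega(\alpha(n)).$$

Next, put $W=\max\{2,\lceil\mathcal L(1)\rceil\}$ and
$$j=\min\Big\{\Big\lfloor\frac bW\Big\rfloor,\ \Big\lfloor\frac{\ln\ln n}{2\ln W}\Big\rfloor\Big\}.$$
If $j\ge1$, apply Lemma 7 with $z=1$, $T=jW\le b$ and $x=(j-1)\ln W$. The probability of fewer than $j$ collisions is at most $15W^j/S+2n^{-1/4}$. Since $W^j\le\sqrt{\ln n}$, this is at most $1/2$ for large $n$. Thus $\mathcal X(n,b)\ge j/2$.

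Averaging the two bounds proves the claim. The term $\Omega(\alpha(n))$ absorbs the rounding in $j$. ∎

### 5.3 Missed Collisions

*Proof of Proposition 5.* Let $j$ be the first local slot in which a packet that has perceived only empty slots sends with positive probability, and call that probability $p$. Such a slot exists because the solo latency is finite.

Sample each packet's seed and detection errors in advance. Call it *deaf* if its seed would make it send in that situation and it would miss a collision in each of its first $j-1$ slots. Packets are deaf independently with probability $p'=p\delta^{j-1}$. Unless the execution has ended, a deaf packet sends in its $j$-th slot whatever occurs on the channel.

Put $r=\lceil2\ln n/p'\rceil$, and activate $2r$ packets in each of the first $T=\lfloor n/(2r)\rfloor$ slots. A fixed half of a batch lacks a deaf packet with probability at most $n^{-2}$. With probability at least $1-1/n$, every batch therefore has at least two deaf packets. The slots before $j$ are then empty, and slots $j,\dots,j+T-1$ are all collisions. ∎

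## 6 Conclusion and Future Work

Exact collision detection reduces the nearly linear costs of dynamic wakeup to doubly logarithmic ones. For fixed solo latency, additional waiting cannot reduce the number of collisions below order $\log\log n$. A single batch, by contrast, needs only $O(\alpha(n))$ collisions at logarithmic latency.

Our matching bounds concern large $n$. We have not addressed the gap in the large-$\mathcal C$ regime of [6]. It would also be interesting to study feedback between exact detection and independent misses, such as errors shared by all listeners or hidden terminals in a bounded region.

## References

1. N. Alon, A. Bar-Noy, N. Linial, D. Peleg. A lower bound for radio broadcast. *J. Comput. Syst. Sci.* 43, 1991.
2. M. A. Bender, J. T. Fineman, S. Gilbert, M. Young. Scaling exponential backoff: constant throughput, polylogarithmic channel-access attempts, and robustness. *J. ACM* 66, 2019.
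3. J. L. Bentley, A. C. Yao. An almost optimal algorithm for unbounded searching. *Inf. Process. Lett.* 5, 1976.
4. U. Biswas, T. Chakraborty, M. Young. Softening the impact of collisions in contention resolution. SSS 2024. arXiv:2408.11275.
5. U. Biswas, M. Young. A gentle wakeup call: symmetry breaking with less collision cost. arXiv:2508.11006.
6. U. Biswas, M. Young. Dynamic wakeup under costly collisions. arXiv:2609.35662.
7. Z. Cai, K. Chen, S. Du, T. Kopelowitz, S. Pettie, B. Plosk. Contention resolution, with and without a global clock. arXiv:2602.12070.
8. A. De Bonis. Constraining the number of positive responses in adaptive, non-adaptive, and two-stage group testing. *J. Comb. Optim.* 32, 2016.
9. G. De Marco, D. R. Kowalski, G. Stachowiak. Contention resolution without collision detection: constant throughput and logarithmic energy. DISC 2022.
10. P. Elias. Universal codeword sets and representations of the integers. *IEEE Trans. Inf. Theory* 21, 1975.
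11. J. T. Fineman, C. Newport, T. Wang. Contention resolution on multiple channels with collision detection. PODC 2016.
12. T. Jurdziński, G. Stachowiak. Probabilistic algorithms for the wake-up problem in single-hop radio networks. *Theory Comput. Syst.* 38, 2005.
13. K. Nakano, S. Olariu. Uniform leader election protocols for radio networks. *IEEE Trans. Parallel Distrib. Syst.* 13, 2002.
14. C. Newport. Radio network lower bounds made easy. DISC 2014. arXiv:1405.7300.
15. E. M. Reingold, X. Shen. More nearly optimal algorithms for unbounded searching, Part I: the finite case. *SIAM J. Comput.* 20, 1991.
16. C. E. Shannon. A mathematical theory of communication. *Bell Syst. Tech. J.* 27, 1948.
17. F. A. Tobagi, L. Kleinrock. Packet switching in radio channels: Part II. *IEEE Trans. Commun.* 23, 1975.
18. D. E. Willard. Log-logarithmic selection resolution protocols in a multiple access channel. *SIAM J. Comput.* 15, 1986.
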